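\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newcommand{\E}{\mathbb E}

\title{Information Bounds for Hierarchical Representations\\ from a Single Divergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ver Steeg and Galstyan bounded the total correlation of a set of variables, from below and from above, by sums over the layers of a hierarchical representation. We give a simpler proof. The slack in the lower bound is the KL divergence between running the hierarchy upward and running it downward, as one sees by writing one ratio in two ways. The lower bound holds because a divergence is non-negative. The upper bound holds because a joint probability is at most a marginal one. Neither step needs a one-layer lemma, conditional total correlation, or a telescoping sum.
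\end{abstract}

Correlation Explanation (CorEx)~\cite{corex} learns layers of latent factors, each of which accounts for dependence in the layer beneath it. Its justification is the main theorem of Ver Steeg and Galstyan~\cite[Thm.~2.3]{source}: the scores of the layers add up to a lower bound on the total correlation~\cite{watanabe} of the data. They derive this from a one-layer decomposition and complement it with an upper bound~\cite[Thms.~2.1 and 2.4]{source}. We prove all three results in their original generality from one identity. The algorithm they give for optimizing the bound is a separate matter, which we do not treat.

The proofs we know of climb the hierarchy one layer at a time. The original proof combines two identities for the mutual information between adjacent layers, discards a conditional total correlation, and iterates. Gao et al.~\cite{gao} arrange the same steps as a telescoping sum, and that form of the objective also appears in~\cite{review}. These arguments are already short, but most of their work goes into quantities that are absent from the final bounds. We avoid those quantities by treating the whole hierarchy at once.

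The tools for doing so are not new. Comparing a bottom-up network with a top-down one is the idea behind the wake-sleep algorithm~\cite{wakesleep}. The closest general result is due to Friedman et al.~\cite[Props.~3.1 and 3.2]{mib}, who express multi-information, and the divergence from a Bayesian network, through the information between nodes and their parents. For discrete variables, our identity is an instance of their formulas for two oppositely directed graphs. Within CorEx, Ver Steeg~\cite{review} observed that the arrows can be reversed when no dependence is left unexplained. Gao et al.~\cite{gao}, after proving the lower bound by telescoping, used a top-down model to relax it to an evidence lower bound. Our contribution is to make the reversal the entire proof, for both bounds. None of the cited results is assumed.

Sec.~\ref{sec:background} fixes notation, Sec.~\ref{sec:bounds} contains the theorems and proofs, and Sec.~\ref{sec:conclusions} compares them with the earlier arguments.

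\section{Background}\label{sec:background}

We keep the notation of~\cite{source}. The inputs $X\equiv X_1,\ldots,X_n$ take values in arbitrary measurable spaces, and latent factors are discrete. For discrete variables, $p$ denotes probability. For any other $X_i$, it denotes density with respect to the law of $X_i$, and groups of variables use the product of their reference measures. If a discrete value $w$ has probability zero, we set $p(v|w)\equiv p(v)$. With $\E$ denoting expectation under $p$,
\begin{align*}
D_{KL}(p\|q)&\equiv\E\log\frac pq, &
I(V:W)&\equiv\E\log\frac{p(v|w)}{p(v)},\\
TC(X)&\equiv\E\log\frac{p(x)}{\prod_i p(x_i)}, &
H(V|W)&\equiv\E\log\frac1{p(v|w)}.
\end{align*}
As usual, $TC(X)=\infty$ if the joint density $p(x)$ does not exist.

The only fact we use from information theory is Gibbs' inequality, $D_{KL}(p\|q)\ge0$ for any distribution $q$. It follows from
\[
\log\frac pq\ge 1-\frac qp,\qquad \E\,\frac qp\le1 .
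\]
This also bounds $\log(p/q)$ below by an integrable function, so expectations of such logarithms add, even when some equal $+\infty$. Both $I$ and $TC$ are divergences.

\section{Reversing a Representation}\label{sec:bounds}

The following definitions are from~\cite{source}.

\begin{definition}
A group $Y\equiv Y_1,\ldots,Y_m$ is a \emph{representation} of $X$ if $p(y|x)=\prod_j p(y_j|x)$. Its score is
\[
TC_L(X;Y)\equiv\sum_{i=1}^n I(X_i:Y)-\sum_{j=1}^m I(Y_j:X).
\]
\end{definition}

\begin{definition}
Put $Y^0\equiv X$ and $m_0\equiv n$. Layers $Y^k\equiv Y^k_1,\ldots,Y^k_{m_k}$, for $k=1,\ldots,r$, form a \emph{hierarchical representation} $Y^{1:r}$ of $X$ if each $Y^k$ is a representation of $Y^{k-1}$.
\end{definition}

The scores are finite when the latent factors take finitely many values. In general, each statement below holds whenever it does not involve $\infty-\infty$ (see Sec.~\ref{sec:infinite}).

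Let $V$ range over all the individual variables in $Z\equiv Y^0,\ldots,Y^r$, inputs included. Write $V^-$ for the layer below $V$ and $V^+$ for the layer above. A missing layer counts as a constant, so conditioning on it has no effect. In this notation the total score is
\begin{equation}\label{eq:score}
\sum_{k=1}^r TC_L(Y^{k-1};Y^k)=\sum_V I(V:V^+)-\sum_V I(V:V^-).
\end{equation}
The bounds depend only on the laws of adjacent pairs of layers, so we may take the layers to be drawn in turn from the bottom up. We compare this distribution, $p$, with a reversed one, $q$:
\begin{equation}\label{eq:pq}
p(z)=p(x)\prod_{\text{latent }v}p(v|v^-),
\qquad
q(z)\equiv\prod_v p(v|v^+).
\end{equation}
The product $q$ is a probability distribution. It draws the layers from the top down, with the variables in each layer independent given the layer above.

\begin{theorem}\label{thm:lower}
\emph{The Lower Bound and Its Slack.}
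Every hierarchical representation $Y^{1:r}$ of $X$ satisfies
\[
TC(X)\ge\sum_{k=1}^r TC_L(Y^{k-1};Y^k).
\]
More precisely, whenever $p(x)$ exists,
\begin{equation}\label{eq:identity}
TC(X)+\sum_V I(V:V^-)=D_{KL}(p\|q)+\sum_V I(V:V^+).
\end{equation}
\end{theorem}

\begin{proof}
If $p(x)$ does not exist, then $TC(X)=\infty$. Otherwise, the two formulas in Eq.~\ref{eq:pq} give
\[
\frac{p(x)}{\prod_i p(x_i)}\,\prod_v\frac{p(v|v^-)}{p(v)}
\;=\;\frac{p(z)}{\prod_v p(v)}\;=\;
\frac{p(z)}{q(z)}\,\prod_v\frac{p(v|v^+)}{p(v)} .
\]
Taking $\E\log$ yields Eq.~\ref{eq:identity}. The bound follows from Eq.~\ref{eq:score} and $D_{KL}(p\|q)\ge0$.
\end{proof}

This proves the main theorem. The one-layer decomposition, which was the starting point in~\cite[Thm.~2.1 and Cor.~2.2]{source}, is now a special case, and nothing else here depends on it. Its statement uses two more quantities,
\[
TC(X|Y)\equiv\E\log\frac{p(x|y)}{\prod_i p(x_i|y)},
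\qquad
TC(X;Y)\equiv TC(X)-TC(X|Y).
\]

\begin{corollary}\label{cor:one}
\emph{Decomposition for One Layer.}
Every representation $Y$ of $X$ satisfies
\[
TC(X)\ge TC(X;Y)=TC(Y)+TC_L(X;Y)\ge TC_L(X;Y).
\]
\end{corollary}

\begin{proof}
For $r=1$,
\[
\frac{p(z)}{q(z)}=\frac{p(y)}{\prod_j p(y_j)}\cdot\frac{p(x|y)}{\prod_i p(x_i|y)},
\]
so $D_{KL}(p\|q)=TC(Y)+TC(X|Y)$. Eq.~\ref{eq:identity} gives the equality. The inequalities hold because $TC(X|Y)$ and $TC(Y)$ are divergences.
\end{proof}

For the upper bound we estimate the same slack from the other side.

\begin{theorem}\label{thm:upper}
\emph{The Upper Bound.}
Let $Y^{1:r}$ be a hierarchical representation of $X$ with $m_r=1$, and let all variables be discrete. Then
\[
TC(X)\le\sum_{k=1}^r\Big(TC_L(Y^{k-1};Y^k)+\sum_{i=1}^{m_{k-1}}H(Y^{k-1}_i|Y^k)\Big).
\]
\end{theorem}

\begin{proof}
The top variable contributes the factor $p(y^r)$ to $q(z)$, and $p(z)\le p(y^r)$. Hence
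\[
D_{KL}(p\|q)\le\E\log\frac{p(y^r)}{q(z)}=\sum_{V\text{ below layer }r}H(V|V^+).
\]
Substitute this into Eq.~\ref{eq:identity}.
\end{proof}

\paragraph{Entropy and tightness}
Suppose all variables take finitely many values. Since $H(X)=\sum_i H(X_i)-TC(X)$, the theorems also bound $H(X)$. By Eq.~\ref{eq:identity}, the resulting upper bound on $H(X)$ equals $\E\log\big(p(y^{1:r}|x)/q(z)\big)$, which is the description length of~\cite{wakesleep} for the generative model $q$. It is attained exactly when $p=q$. This recovers the arrow-reversal condition of~\cite{review}.

\section{Conclusions}\label{sec:conclusions}

The proofs in~\cite{source,gao} introduce three quantities at each layer, $TC(Y^k)$, $TC(Y^{k-1}|Y^k)$ and $I(Y^{k-1}:Y^k)$. They relate these by two identities and then cancel or discard all of them, dropping $r+1$ non-negative terms along the way. The upper bound in~\cite{source} requires a second pass through the layers.

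The proof given here has one auxiliary object, $q$, and one identity, whose two sides are read directly from the definitions of $p$ and $q$. Each bound then takes one inequality, whatever the depth. Some inequality of this kind is unavoidable: for $n=2$ and $r=m_1=1$, the lower bound is the statement $I(X_1:X_2|Y)\ge0$ for an arbitrary discrete $Y$.

\appendix
\section*{Supplementary Material}

\section{Infinite Values}\label{sec:infinite}

Infinite terms are not discussed in~\cite{source}. We check here that they do no harm. Write
\[
A\equiv\sum_V I(V:V^+),\qquad
B\equiv\sum_V I(V:V^-),\qquad
R\equiv\sum_{V\text{ below layer }r}H(V|V^+).
\]
Eq.~\ref{eq:identity} contains no subtraction and holds in $[0,\infty]$. The proofs of Thms.~\ref{thm:lower} and~\ref{thm:upper} therefore give $A\le TC(X)+B$ and $TC(X)+B\le A+R$, respectively. If $B<\infty$, subtract it. If $B=\infty$, the lower bound $A-B$ is $-\infty$ or undefined, and the upper bound $A+R-B$ is undefined.

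For Cor.~\ref{cor:one}, note that $a+d=b+c$ in $[0,\infty]$ implies $a-b=c-d$ whenever both differences are defined. If $TC(X)<\infty$, apply this to
\[
TC(X)+B=TC(X|Y)+\big(TC(Y)+A\big).
\]
The same applies if $TC(X|Y)<\infty$, since then $p(x|y)$, and hence $p(x)$, exists.

If both are infinite, $TC(X;Y)$ can still be given meaning by its other expression in~\cite{source}, namely $A-I(X:Y)$. Regard all of $X$ as a single input, which has a density with respect to its own law. Eq.~\ref{eq:identity} then reads $B=TC(Y)+I(X:Y)$. Adding $A$ to both sides and rearranging as above gives $A-I(X:Y)=TC(Y)+A-B$, which is the claimed equality. The inequality $TC(X)\ge TC(X;Y)$ is trivial in this case.

\end{document}
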